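\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[text={6.5in,8in},centering]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{finalremarks}{Final remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal rates of convergence for the Halpern type Proximal Point Algorithm relative to the resolvent curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Halpern type proximal point algorithm and the resolvent curve $t\mapsto J_t(x_0)$ converge to the same zero of a maximal monotone operator. We determine how much of the speed of the curve is inherited by the algorithm. Suppose that the weights are $1/(n+2)$, the step sizes $\beta_n$ are at least of order $n^s$, and the curve converges like $t^{-\theta}$. Until it saturates at $1/n$, the worst-case rate of the algorithm is $n^{-\eta}$, where $\eta=(2s+1)\theta/(4-2\theta)$ if $(s+1)\theta\le 1$ and $\eta=(s+1)\theta-\frac12$ otherwise. For nondecreasing step sizes the exponent improves to $\frac34(s+1)\theta$. Both exponents are attained. In particular, $n$ steps of the algorithm can be polynomially less accurate than the single evaluation $J_{\beta_n}(x_0)$.\\

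\noindent{\em Keywords:} Proximal point algorithm; Halpern iteration; Resolvent curve; Rates of convergence; Lower bounds.\\

\noindent{\it Mathematics Subject Classification 2020}: 47H05; 47H09; 47J25.
\end{abstract}

\section{Introduction}

Consider a maximal monotone operator $\A$ on a real Hilbert space $X$, with a nonempty set of zeros $S$, and write $J_t:=(Id+t\A)^{-1}$. The proximal point algorithm \cite{Rock} approximates a point of $S$ by composing resolvents, but in general it does so only in the weak topology \cite{Guler}. Kamimura and Takahashi \cite{KT} and Xu \cite{Xu} repaired this by pulling each iterate back towards the starting point, as in Halpern's iteration \cite{Halpern}. For weights $(\alpha_n)\subset\,]0,1[$, step sizes $\beta_n>0$ and errors $(e_n)\subset X$, the resulting scheme is
\begin{equation}\label{hppa}\tag{HPPA}
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)\left(J_{\beta_n}(x_n)+e_n\right).
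\end{equation}

\begin{theorem}[Xu {\cite[Theorem 5.1]{Xu}}]\label{xu}
If $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\infty$ and $\sum\|e_n\|<\infty$, then $(x_n)$ converges strongly to the projection $p$ of $x_0$ onto $S$.
\end{theorem}

Pinto \cite{Pinto} obtained rates of metastability and of asymptotic regularity for this theorem. Rates of the same kinds under other hypotheses are given in \cite{Kohl,LP,Sipos,CL}. A computable rate of convergence cannot be expected without information on the operator (see \cite{Neumann} and the discussion in \cite{LP}).

The hypothesis $\beta_n\to\infty$ invites a comparison. The resolvent curve $t\mapsto J_t(x_0)$ also converges strongly to $p$ as $t\to\infty$ \cite[Chapter 23]{BC}. Hence anyone who can run \eqref{hppa} can instead evaluate $J_{\beta_n}(x_0)$, at the cost of a single step. \emph{For a given operator, is $x_n$ at least as good an approximation of $p$? More generally, what is the best rate for $(x_n)$ that follows from a rate for the curve?}

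We answer both questions under the following conditions, where $s\geq0$ and $c,\theta>0$:
\begin{enumerate}[\rm(R$1$)]
\item $\alpha_n=1/(n+2)$;
\item $\beta_n\geq c\,(n+1)^s$ for all $n$;
\item $\|J_t(x_0)-p\|=O(t^{-\theta})$ as $t\to\infty$.
\end{enumerate}
We take $e_n=0$ until the final remarks. The $n$-th step is a contraction towards $J_{(n+1)\beta_n}(x_0)$, so one would guess the exponent $(s+1)\theta$. The guess is correct for linear operators and nondecreasing step sizes, but not in general. Define
\begin{equation}\label{exponents}
\eta_1:=\begin{cases}\dfrac{(2s+1)\theta}{4-2\theta}&\text{if }(s+1)\theta\leq1,\\[3mm]
(s+1)\theta-\dfrac12&\text{if }(s+1)\theta>1,\end{cases}
\qquad\qquad \eta_2:=\frac34(s+1)\theta .
\end{equation}
As long as these numbers are below $1$, we prove that $\|x_n-p\|=O(n^{-\eta_1})$ for arbitrary step sizes (Theorem~\ref{upper1}), and that $\|x_n-p\|=O(n^{-\eta_2})$ for nondecreasing ones (Theorem~\ref{upper2}). In neither statement can $O$ be replaced by $o$, even when $\beta_n=O(n^s)$ (Theorems~\ref{lower1} and~\ref{lower2}). It follows that, below saturation, the algorithm always retains the rate guaranteed for $J_{\beta_n}(x_0)$ exactly when $s\leq\frac12$ in the first case and exactly when $s\leq3$ in the second (Corollary~\ref{oneshot}). The upper bounds come from explicit inequalities that hold for general weights.

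Comparing the iteration with the curve is a classical method. In its quantitative versions \cite{Kornlein,Kohl,Sipos}, a rate of metastability for the iteration is computed from one for the curve, and accuracy $\varepsilon$ for the former asks for accuracy of order $\varepsilon^2$, or finer, for the latter. Another approach tracks the curve step by step \cite{AC,LP}. It needs slowly varying parameters or a curve of finite length, and the length may be infinite \cite{CPS}. Ziliotto \cite{Zil} proved a qualitative equivalence between the convergence of two analogous schemes for a class of nonexpansive operators. For linear problems, optimal rates belong to regularization theory (see e.g.\ \cite{BDES}). We know of no published result giving the optimal loss for nonlinear monotone operators. The exponent $\eta_1$ has no counterpart in continuous time, since Cominetti, Peypouquet and Sorin \cite{CPS} showed that with an irregular schedule the corresponding flow need not converge, already for a plane rotation. The proof of Theorem~\ref{lower1} starts from their idea of a resonance between the schedule and a rotation.

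The next section proves the inequality on which both upper bounds rest, together with two auxiliary lemmas. The rates and the examples are in Section~\ref{sec:main}.

\section{Preliminaries}

Standard facts on monotone operators and subdifferentials can be found in \cite{BC}. We put $d:=\|x_0-p\|$ and
\[
z_t:=J_t(x_0),\qquad z_\infty:=p,\qquad E(t):=\|z_t-x_0\|^2,\qquad \omega(t):=\sup_{t'\geq t}\|z_{t'}-p\|.
\]
With the convention $1/\infty=0$, we have $(x_0-z_t)/t\in\A(z_t)$ for all $t\in\,]0,\infty]$.

It is convenient to work with $y_n:=J_{\beta_n}(x_n)$. Since resolvents are nonexpansive and fix $p$,
\begin{equation}\label{xy}
\|y_n-p\|\leq\|x_n-p\|\qquad\text{and}\qquad\|x_{n+1}-p\|\leq\alpha_nd+\|y_n-p\|.
\end{equation}
For $k\geq1$ and $m<n$, define
\[
a_k:=\alpha_{k-1},\qquad\lambda_k:=\frac{\beta_k}{a_k},\qquad T_k(x):=J_{\beta_k}\left(a_kx_0+(1-a_k)x\right),\qquad\Pi_{m,n}:=\prod_{k=m+1}^n(1-a_k).
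\]
Then $y_k=T_k(y_{k-1})$. The map $T_k$ is $(1-a_k)$-Lipschitz and its fixed point is $z_{\lambda_k}$. Under (R1) we have $a_k=\frac1{k+1}$, $\lambda_k=(k+1)\beta_k$ and $\Pi_{m,n}=\frac{m+1}{n+1}$.

We write $\kappa:=s+1$, and we let $\sigma:=\frac{2\kappa-1}{2-\theta}$ if $\kappa\theta\leq1$ and $\sigma:=\kappa$ otherwise. In both cases \eqref{exponents} gives
\begin{equation}\label{sigma}
0<\sigma\leq\kappa,\qquad \eta_1+\sigma-\kappa+\tfrac12=\sigma\theta,\qquad\sigma\theta\leq2\eta_1,
\end{equation}
and the last inequality is an equality when $\kappa\theta\leq1$.

\subsection{Comparison with the resolvent curve}

Let $v\in\A(y)$, $\lambda>0$ and $w:=\lambda v+y-x_0$. For $t\in\,]0,\infty]$, monotonicity gives $\langle v,y-z_t\rangle\geq\frac1t\langle x_0-z_t,y-z_t\rangle$, that is,
\[
\langle w,y-z_t\rangle\geq\|y-z_t\|^2+\left(\frac\lambda t-1\right)\langle x_0-z_t,y-z_t\rangle .
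\]
As $2\langle x_0-z_t,y-z_t\rangle=E(t)+\|y-z_t\|^2-\|y-x_0\|^2$, we obtain
\begin{equation}\label{onenode}
2\langle w,y-z_t\rangle\geq\|y-z_t\|^2+\left(\frac\lambda t-1\right)\left(E(t)-\|y-x_0\|^2\right).
\end{equation}
The choice $y=z_\lambda$, $w=0$ recovers the familiar facts that $E$ is nondecreasing on $]0,\infty]$ and that $\omega\leq d$. Consequently
\begin{equation}\label{energy}
0\leq d^2-E(t)=\left(d+\|z_t-x_0\|\right)\left(d-\|z_t-x_0\|\right)\leq2d\,\omega(t).
\end{equation}

We remove the term $\|y-x_0\|^2$ from \eqref{onenode} by averaging over two points of the curve. Averaging of this kind also underlies the transportation formula of \cite{BSS}.

\begin{lemma}\label{twonodes}
Let $0<t\leq\lambda_k\leq t'\leq\infty$, and take $r\in[0,1]$ with $\frac1{\lambda_k}=\frac rt+\frac{1-r}{t'}$. Put
\[
q:=rz_t+(1-r)z_{t'},\qquad\Gamma:=\left(1-\frac t{\lambda_k}\right)\left(E(t')-E(t)\right).
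\]
Then, for all $x\in X$ and $y:=T_k(x)$,
\begin{gather}
a_k\|y-q\|^2\leq2(1-a_k)\langle x-y,y-q\rangle+a_k\Gamma,\label{key1}\\
\|y-q\|^2\leq(1-a_k)\|x-q\|^2+a_k\Gamma.\label{key2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\lambda:=\lambda_k$. By the definition of $T_k$, there is $v\in\A(y)$ with $w=\lambda v+y-x_0=\frac{1-a_k}{a_k}(x-y)$. Add the inequalities \eqref{onenode} for $t$ and $t'$ with weights $r$ and $1-r$. Since $r(\frac\lambda t-1)+(1-r)(\frac\lambda{t'}-1)=0$ and the squared norm is convex,
\[
2\langle w,y-q\rangle\geq\|y-q\|^2-\frac{r\lambda}{t}\,\Gamma .
\]
We have $r\lambda/t\leq1$ and $\Gamma\geq0$, so \eqref{key1} follows. For \eqref{key2}, use $2\langle x-y,y-q\rangle\leq\|x-q\|^2-\|y-q\|^2$.
\end{proof}

\subsection{Lemmas}

For $\eta>0$, let $\Phi_\eta(n)$ denote $n^{-\eta}$, $n^{-1}\ln n$ or $n^{-1}$, according to whether $\eta<1$, $\eta=1$ or $\eta>1$.

\begin{lemma}\label{reals}
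Let $(r_k)$, $(b_k)$ and $(\gamma_k)$ be sequences of nonnegative real numbers.
\begin{enumerate}[{\rm(i)}]
\item If $r_m=0$ and $r_k^2\leq(r_{k-1}+b_k)^2+\gamma_k$ for $m<k\leq n$, then $r_n\leq\sum_{k=m+1}^nb_k+\left(\sum_{k=m+1}^n\gamma_k\right)^{1/2}$.
\item If $r_n\leq\frac{m+1}{n+1}r_m+Cn^{-\eta}$ for all $n\geq2$, where $m=\lfloor n/2\rfloor$, then $r_n=O(\Phi_\eta(n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction from $(B+\sqrt G)^2+\gamma\leq(B+\sqrt{G+\gamma})^2$, valid for $B,G,\gamma\geq0$. In (ii), iterating the hypothesis gives $(n+1)r_n\leq2r_1+2C\sum_j\lfloor n/2^j\rfloor^{1-\eta}$, where $j\geq0$ ranges over the indices with $\lfloor n/2^j\rfloor\geq2$. This sum is $O(n\Phi_\eta(n))$.
\end{proof}

The next lemma allows us to replace the true orbit by an approximate one in the examples.

\begin{lemma}\label{shadow}
Assume {\rm(R1)}. Let $\hat y_m,\dots,\hat y_n\in X$ and, for $m<k\leq n$, let $\hat v_k\in\A(\hat y_k)$ and
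\[
D_k:=(k+1)\hat y_k-k\hat y_{k-1}+\lambda_k\hat v_k-x_0.
\]
Then $(n+1)\|y_n-\hat y_n\|\leq(m+1)\|y_m-\hat y_m\|+\sum_{k=m+1}^n\|D_k\|$.
\end{lemma}

\begin{proof}
We have $\hat y_k=J_{\beta_k}\big(\frac{x_0+k\hat y_{k-1}+D_k}{k+1}\big)$ and $y_k=J_{\beta_k}\big(\frac{x_0+ky_{k-1}}{k+1}\big)$. Hence $(k+1)\|y_k-\hat y_k\|\leq k\|y_{k-1}-\hat y_{k-1}\|+\|D_k\|$, and we sum over $k$.
\end{proof}

\section{Main results}\label{sec:main}

Our first estimate makes no assumption on the parameters.

\begin{proposition}\label{general}
For $k\geq1$, define
\[
\varepsilon_k:=\inf_{0<t\leq\lambda_k}\left(\frac{2t\,\omega(t)}{\lambda_k\sqrt{a_k}}+\sqrt{2d\left(1-\frac t{\lambda_k}\right)\omega(t)}\,\right).
\]
Then, for all $m<n$,
\[
\|y_n-p\|\leq\Pi_{m,n}\|y_m-p\|+\max_{m<k\leq n}\varepsilon_k .
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{ball}
\forall x\in X\ \left(\|T_k(x)-p\|\leq\max\{\|x-p\|,\varepsilon_k\}\right).
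\end{equation}
Suppose that $y:=T_k(x)$ satisfies $\|y-p\|>\|x-p\|$. Fix $t\leq\lambda_k$ and apply Lemma~\ref{twonodes} with $t'=\infty$. Then $r=t/\lambda_k$, so $\|q-p\|\leq t\omega(t)/\lambda_k$, and $\Gamma\leq2d(1-t/\lambda_k)\omega(t)$ by \eqref{energy}. Moreover,
\[
2\langle x-y,y-q\rangle=\|x-p\|^2-\|y-p\|^2+\|q-p\|^2-\|x-y+q-p\|^2\leq\|q-p\|^2 .
\]
By \eqref{key1}, $\|y-q\|\leq\|q-p\|/\sqrt{a_k}+\sqrt\Gamma$, and thus $\|y-p\|\leq2\|q-p\|/\sqrt{a_k}+\sqrt\Gamma$. Taking the infimum over $t$ gives \eqref{ball}.

Now let $\tilde y:=T_n\circ\cdots\circ T_{m+1}(p)$. By \eqref{ball}, $\|\tilde y-p\|\leq\max_{m<k\leq n}\varepsilon_k$. By the Lipschitz property, $\|y_n-\tilde y\|\leq\Pi_{m,n}\|y_m-p\|$.
\end{proof}

\begin{remark}
The choice $t=\beta_k$ gives $\varepsilon_k\leq4\sqrt{d\,\omega(\beta_k)}$. This already proves Theorem~\ref{xu} for $e_n=0$, and under (R1)--(R3) it yields the exponent $s\theta/2$. The optimal $t$ is larger.
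\end{remark}

\begin{theorem}\label{upper1}
Under {\rm(R1)--(R3)}, $\|x_n-p\|=O(\Phi_{\eta_1}(n))$.
\end{theorem}

\begin{proof}
We have $\lambda_k\geq c(k+1)^\kappa$ and $\omega(t)=O(t^{-\theta})$. If $\kappa\theta>1$, the choice $t=\lambda_k$ gives $\varepsilon_k=O(k^{1/2-\kappa\theta})=O(k^{-\eta_1})$. If $\kappa\theta\leq1$, the choice $t=c(k+1)^\sigma$ gives, by \eqref{sigma},
\[
\varepsilon_k=O\left(k^{\sigma-\sigma\theta-\kappa+1/2}+k^{-\sigma\theta/2}\right)=O(k^{-\eta_1}).
\]
Apply Proposition~\ref{general} with $m=\lfloor n/2\rfloor$, then Lemma~\ref{reals}(ii) and \eqref{xy}.
\end{proof}

We now show that $\eta_1$ is optimal. A plane rotation resonates with step sizes that alternate between two values, but by itself it makes the curve converge too slowly. We therefore use infinitely many rotations and add a convex function. This function keeps the curve close to $p$ and has almost no effect on the resonant orbits.

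\begin{theorem}\label{lower1}
Assume {\rm(R1)}, and let $s\geq0$ and $\theta>0$. There exist a maximal monotone operator on a separable Hilbert space, a point $x_0$ and step sizes with $(n+1)^s\leq\beta_n\leq3\cdot5^s(n+1)^s$, such that {\rm(R3)} holds and
\[
\limsup_{n\to\infty}\,n^{\eta_1}\|x_n-p\|>0 .
\]
\end{theorem}

\begin{proof}
Let $\epsilon>0$ be a small constant, depending only on $s$, to be fixed at the end. For integers $3\leq P_1<P_2<\cdots$, put
\[
N_j:=P_j^2,\quad h_j:=N_j^{-\eta_1},\quad\mu_j:=N_j^{-\sigma},\quad\nu_j:=\epsilon h_jN_j^{-\kappa},\quad\chi_j:=(5N_j)^{-s}\tan\frac{\pi}{2P_j}.
\]
We let $(P_j)$ grow so fast that
\begin{equation}\label{sparse}
N_{j+1}\geq4N_j,\qquad h_{j+1}\leq\tfrac12h_j,\qquad\mu_{j+1}\leq\tfrac12h_j^2N_j^{-\kappa}\ \left(\leq\tfrac12\mu_j\right).
\end{equation}
From \eqref{sigma} and $\tan x\geq x$, we get
\begin{equation}\label{balance}
h_j^2\leq\mu_j^\theta\qquad\text{and}\qquad h_j\mu_j/\chi_j\leq5^s\mu_j^\theta .
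\end{equation}
For $k<j$, \eqref{sparse} gives $\nu_k/(h_k\mu_j)\geq2\epsilon/h_{j-1}^2$. Hence, for all large $j$,
\begin{equation}\label{friction}
\forall k<j\ \left(\nu_k\geq h_k\mu_j\right).
\end{equation}

Let $X:=\R\times\ell^2(\CC)$ with its real inner product, and write its points as $x=(\xi,w_1,w_2,\dots)$. Take $x_0:=(1,h_1,h_2,\dots)$, so that $\|x_0\|\leq2$. Let $u_j$ be obtained from $x_0$ by replacing $h_1,\dots,h_j$ with zeros. Put $b_j:=\sum_{k>j}h_k^2$ and
\[
L_j(x):=\langle u_j,x\rangle-b_j=\xi-\sum_{k>j}h_k(h_k-\re w_k).
\]
Define $\A:=R+\partial f$, where
\[
R(x):=(0,\ii\chi_1w_1,\ii\chi_2w_2,\dots),\qquad f(x):=\sum_{j\geq1}\big(\mu_j\max\{L_j(x),0\}+\nu_j|w_j|\big).
\]
The map $R$ is bounded, linear and skew, and $f$ is convex and Lipschitz, so $\A$ is maximal monotone. Since $f\geq0=f(0)$, we have $0\in S$. The set $\partial f(x)$ consists of the vectors
\begin{equation}\label{subdiff}
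\sum_jm_ju_j+(0,\nu_1\zeta_1,\nu_2\zeta_2,\dots),\qquad m_j\in[0,\mu_j],\quad|\zeta_j|\leq1,
\end{equation}
where $m_j=0$ if $L_j(x)<0$, $m_j=\mu_j$ if $L_j(x)>0$, and $\zeta_j=w_j/|w_j|$ if $w_j\neq0$. Indeed, these vectors are subgradients and form a compact set. By the sum rule for finite sums and the summability of the Lipschitz constants, every subgradient is arbitrarily close to that set.

To define the step sizes, split the indices $N_j<n\leq4N_j$ into $P_j$ consecutive periods of length $3P_j$. Let $\phi_n:=\pi/P_j$ on the first $P_j$ indices of each period and $\phi_n:=\pi/(2P_j)$ on the other $2P_j$. Put $\beta_n:=\tan(\phi_n)/\chi_j$, which lies between $(5N_j)^s$ and $3(5N_j)^s$. For all remaining $n$, put $\beta_n:=(n+1)^s$. The stated bounds on $\beta_n$ hold. The rest of the argument is organized in three claims.\\

\textbf{Claim 1:} $\|z_t\|=O(t^{-\theta})$. In particular, $p=0$ and (R3) holds.

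\textbf{Proof of Claim 1:} Write $z_t=(\xi,w_1,w_2,\dots)$. By \eqref{subdiff}, the inclusion $x_0-z_t\in t\A(z_t)$ reads
\[
\xi=1-t\sum_jm_j,\qquad(1+\ii t\chi_k)w_k+t\nu_k\zeta_k=h_k\gamma_k,\qquad\text{where }\gamma_k:=1-t\sum_{j<k}m_j=\xi+t\sum_{j\geq k}m_j .
\]
If $w_k\neq0$, then $w_k\left(1+t\nu_k/|w_k|+\ii t\chi_k\right)=h_k\gamma_k$. Therefore, for all $k$,
\begin{equation}\label{wk}
\gamma_k\re w_k\geq0,\qquad|w_k|\leq\frac{h_k|\gamma_k|}{\max\{1,t\chi_k\}},\qquad w_k=0\ \text{ if }\ t\nu_k\geq h_k|\gamma_k| .
\end{equation}
Since $\gamma_k\leq1$, this gives $\re w_k\leq h_k$, and so $L_j(z_t)\leq\xi$ for all $j$. If $\xi$ were negative, all $m_j$ would vanish and $\xi$ would equal $1$. Hence $0\leq\xi\leq\gamma_k\leq1$. By \eqref{wk} again, $\re w_k\geq0$, and so $L_j(z_t)\geq\xi-b_j$ for all $j$.

Let $t$ be large, and take $j$ with $1/\mu_j\leq t<1/\mu_{j+1}$. If $\xi>b_j$, then $m_j=\mu_j$ and $\xi\leq1-t\mu_j\leq0$, which is absurd. Thus, by \eqref{sparse} and \eqref{balance},
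\[
\xi\leq b_j\leq2h_{j+1}^2\leq2\mu_{j+1}^\theta\leq2t^{-\theta}.
\]
For $k>j$ we use $\gamma_k\leq\xi+2t\mu_k$ in \eqref{wk}, and obtain $|w_k|\leq h_k\xi+2\cdot5^s\mu_k^\theta$. Hence $\sum_{k>j}|w_k|=O(t^{-\theta})$. For $k<j$ we have $w_k=0$, by \eqref{friction} and \eqref{wk}. Finally,
\[
|w_j|\leq\frac{h_j}{t\chi_j}\leq5^s\,t^{-\theta}(t\mu_j)^{\theta-1}.
\]
If $\theta\leq1$, the last factor is at most $1$. If $\theta>1$, then $\sigma=\kappa$ and $\nu_j=\epsilon h_j\mu_j$, so $w_j=0$ unless $t\mu_j<1/\epsilon$. In both cases $|w_j|=O(t^{-\theta})$.\hfill$\blacksquare$\\

Fix a large $j$, and abbreviate $P:=P_j$, $N:=N_j$ and $h:=h_j$. Define $W_N:=0$ and
\[
(n+1)(1+\ii\beta_n\chi_j)W_n=nW_{n-1}+h\qquad(N<n\leq4N).
\]
By induction, $|W_n|\leq h$.\\

\textbf{Claim 2:} $|W_{4N}|\geq c_*h$, where $c_*:=e^{-9}/10$.

\textbf{Proof of Claim 2:} The numbers $V_n:=(n+1)W_n$ satisfy $V_n=\cos(\phi_n)e^{-\ii\phi_n}(V_{n-1}+h)$. The angles in one period add up to $2\pi$. So each period acts as $V\mapsto\varrho V+h\Sigma$, where, with indices running over one period,
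\[
\varrho=\prod_l\cos\phi_l\geq1-\frac12\sum_l\phi_l^2\geq1-\frac8P,\qquad
\Sigma=\sum_k\Big(\prod_{l\geq k}\cos\phi_l\Big)\exp\Big(-\ii\sum_{l\geq k}\phi_l\Big).
\]
The products in $\Sigma$ lie in $[\varrho,1]$. Passing to the limit in the Riemann sums,
\[
\lim_{P\to\infty}\frac\Sigma P=\frac2\pi\int_0^\pi e^{-\ii x}\,dx+\frac1\pi\int_\pi^{2\pi}e^{-\ii x}\,dx=-\frac{2\ii}\pi .
\]
For large $P$ we therefore have $|\Sigma|\geq P/2$ and $\varrho^P\geq e^{-9}$. Hence $|V_{4N}|=h|\Sigma|\sum_{l=0}^{P-1}\varrho^l\geq e^{-9}hN/2$. Now divide by $4N+1\leq5N$.\hfill$\blacksquare$\\

For $N\leq n\leq4N$, let $\hat y_n$ be the point with $\xi=b_j$, $w_j=W_n$ and all other coordinates zero.\\

\textbf{Claim 3:} $\|y_{4N}-\hat y_{4N}\|\leq\|y_N\|+C(\epsilon+h)h$, with $C$ depending only on $s$.

\textbf{Proof of Claim 3:} Let $N<n\leq4N$. We have $L_j(\hat y_n)=0$, and $L_k(\hat y_n)>0$ for $k>j$. For $k<j$, we have $L_k(\hat y_n)=b_j+h\re W_n-b_k\leq0$. Also $1/\mu_j\leq N^\kappa\leq\lambda_n\leq3(5N)^\kappa$. In view of \eqref{friction}, the following choices are admissible in \eqref{subdiff}:
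\[
m_k=0,\ \ \zeta_k=\frac{h_k}{\lambda_n\nu_k}\quad(k<j),\qquad m_j=\frac1{\lambda_n},\qquad m_k=\mu_k,\ \ \zeta_k=0\quad(k>j),
\]
together with any admissible $\zeta_j$. Let $\hat v_n\in\A(\hat y_n)$ be the corresponding vector. By the recursion for $W_n$, the vector $D_n$ of Lemma~\ref{shadow} is
\[
D_n=(b_j,0,\dots,0,\lambda_n\nu_j\zeta_j,0,\dots)+\lambda_n\sum_{k>j}\mu_ku_k .
\]
By \eqref{sparse}, $\|D_n\|\leq b_j+\lambda_n\nu_j+4\lambda_n\mu_{j+1}\leq h^2+3\cdot5^\kappa(\epsilon h+2h^2)$. Since $\|\hat y_N\|=b_j\leq h^2$, the claim follows from Lemma~\ref{shadow}.\hfill$\blacksquare$\\

Take $\epsilon:=c_*/(2C)$. By \eqref{xy} and Claims 2 and 3, for all large $j$,
\[
\|x_{4N_j}\|+\|x_{N_j}\|\geq\|y_{4N_j}\|+\|y_{N_j}\|\geq\left(\frac{c_*}2-Ch_j\right)h_j\geq\frac{c_*}4N_j^{-\eta_1}.\qedhere
\]
\end{proof}

We turn to nondecreasing parameters. Here we compare the orbit with a polygon inscribed in the curve. A polygon with $M$ sides has length $O(M\omega)$, however long the curve is, and Lemma~\ref{twonodes} shows that using it costs $O(\sqrt{d\,\omega}/M)$. The use of a coarse grid of parameters is as in \cite{Zil}, where the parameter is frozen on each block.

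\begin{proposition}\label{polygon}
Let $1\leq m<n$. Assume that $\lambda_m\leq\dots\leq\lambda_n$, that $\lambda_{n-1}\leq2\lambda_m$, and that $\sum_{k=m+1}^na_k\leq1$. Then
\[
\|y_n-z_{\lambda_n}\|\leq\Pi_{m,n}\|y_m-z_{\lambda_m}\|+10\,d^{1/4}\omega(\lambda_m)^{3/4}.
\]
\end{proposition}

\begin{proof}
Put $\delta:=\omega(\lambda_m)\leq d$, $\tilde y_m:=z_{\lambda_m}$ and $\tilde y_k:=T_k(\tilde y_{k-1})$. By the Lipschitz property, it suffices to show that $\|\tilde y_n-z_{\lambda_n}\|\leq10d^{1/4}\delta^{3/4}$. If $\delta=0$, all the maps $T_k$ involved fix $p$ and this is clear. Otherwise, let $M:=\lceil(d/\delta)^{1/4}\rceil\leq2(d/\delta)^{1/4}$ and
\[
\psi(k):=\sum_{l=m+1}^ka_l+\ln\frac{\lambda_k}{\lambda_m}.
\]
Define nodes $m=k_0<\dots<k_\ell=n$ as follows: $k_{j+1}$ is the least $k\in\,]k_j,n[$ with $\psi(k)>\psi(k_j)+1/M$, or $n$ if there is no such $k$. Since $(\ell-1)/M\leq\psi(n-1)<2$, we have $\ell\leq2M$.

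We attach to each $k\in[m,n]$ a point $q_k$ and a number $\Gamma_k$ as in Lemma~\ref{twonodes}. At a node we take $t=t'=\lambda_k$, so that $q_k=z_{\lambda_k}$ and $\Gamma_k=0$. For $k_j<k<k_{j+1}$ we take $t=\lambda_{k_j}$ and $t'=\lambda_{k_{j+1}}$. Between two nodes, $q_k$ moves monotonically along a segment of length at most $2\delta$. Hence
\[
\sum_{k=m+1}^n\|q_k-q_{k-1}\|\leq4M\delta .
\]
For $k_j<k<k_{j+1}$ we have $1-\lambda_{k_j}/\lambda_k\leq\ln(\lambda_k/\lambda_{k_j})\leq1/M$, and the corresponding $a_k$ add up to at most $1/M$. By \eqref{energy},
\[
\sum_{k=m+1}^na_k\Gamma_k\leq\frac1{M^2}\sum_{j<\ell}\left(E(\lambda_{k_{j+1}})-E(\lambda_{k_j})\right)\leq\frac{2d\delta}{M^2}.
\]
By \eqref{key2}, the numbers $r_k:=\|\tilde y_k-q_k\|$ satisfy $r_k^2\leq(r_{k-1}+\|q_k-q_{k-1}\|)^2+a_k\Gamma_k$. Lemma~\ref{reals}(i) gives
\[
\|\tilde y_n-z_{\lambda_n}\|\leq4M\delta+\frac{\sqrt{2d\delta}}M\leq(8+\sqrt2)\,d^{1/4}\delta^{3/4}.\qedhere
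\]
\end{proof}

\begin{theorem}\label{upper2}
Under {\rm(R1)--(R3)}, if $(\beta_n)$ is nondecreasing, then $\|x_n-p\|=O(\Phi_{\eta_2}(n))$.
\end{theorem}

\begin{proof}
Let $n\geq2$ and $m:=\lfloor n/2\rfloor$, so that $\sum_{k=m+1}^na_k\leq\ln2$. Put $n_0:=m$. While $n_j<n$, let $n_{j+1}$ be the least $k\in\,]n_j,n[$ with $\lambda_k>2\lambda_{n_j}$, or $n$ if there is none. Proposition~\ref{polygon} applies to each interval $[n_j,n_{j+1}]$, and $\lambda_{n_j}\geq2^j\lambda_m$ whenever $n_j<n$. Therefore
\[
\|y_n-z_{\lambda_n}\|\leq\frac{m+1}{n+1}\|y_m-z_{\lambda_m}\|+10d^{1/4}\sum_{j\geq0}\omega(2^j\lambda_m)^{3/4}.
\]
The last term is $O(\lambda_m^{-3\theta/4})=O(n^{-\eta_2})$. Since $\|z_{\lambda_n}-p\|=O(n^{-\kappa\theta})$, the result follows from Lemma~\ref{reals}(ii) and \eqref{xy}.
\end{proof}

The exponent $\eta_2$ is attained in dimension three. In the example, the curve and the orbit are two spirals around a common axis. They turn at the same speed, and the curve is a quarter turn ahead. We prescribe both and then extend the operator, a device familiar from \cite{GL}.

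\begin{theorem}\label{lower2}
Assume {\rm(R1)}, let $\beta_n=(n+1)^s$ with $s\geq0$, and let $\theta>0$ be such that $\eta_2<1$. There exist a maximal monotone operator on $\R^3$ and a point $x_0$ such that {\rm(R3)} holds and
\[
\lim_{n\to\infty}n^{\eta_2}\|x_n-p\|=1 .
\]
\end{theorem}

\begin{proof}
Let $X:=\R\times\CC$, $x_0:=(1,0)$, $\rho:=\kappa\theta<\frac43$ and $b:=1-\eta_2\in\,]0,1[$. For a constant $K\geq1$ and a variable $\tau\geq\tau_0\geq0$, define
\[
g:=e^{-\rho\tau/4},\qquad\phi:=\frac4{\rho g},\qquad\xi:=Kg^4,\qquad Y:=g^3e^{\ii\phi},\qquad Z:=2\ii g^4e^{\ii\phi}.
\]
Primes denote derivatives, and $\phi'=1/g$. Put $y:=(\xi,Y)$, $z:=(\xi,Z)$ and
\begin{align*}
v^y&:=e^{-\kappa\tau}(x_0-y-y')=e^{-\kappa\tau}\big(1-(1-\rho)\xi,\ -(b+\ii/g)Y\big),\\
v^z&:=e^{-\kappa\tau}(x_0-z)=e^{-\kappa\tau}(1-\xi,\,-Z).
\end{align*}

\textbf{Claim:} If first $K$ and then $\tau_0$ are chosen large enough, the set of all pairs $(y(\tau),v^y(\tau))$ and $(z(\tau),v^z(\tau))$, with $\tau\geq\tau_0$, is monotone.

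\textbf{Proof of the Claim:} Take two such pairs $(x,v)$ and $(\tilde x,\tilde v)$, with parameters $\tau$ and $\tau+\Delta$. A tilde denotes evaluation at $\tau+\Delta$. Write $e^{\kappa\tau}\langle v-\tilde v,x-\tilde x\rangle=I_1+I_2$, where $I_1$ and $I_2$ are the contributions of the factors $\R$ and $\CC$. Then
\[
I_1=Kg^4\left(1-e^{-\rho\Delta}\right)\left(1-e^{-\kappa\Delta}-\xi\big(b_1-b_2e^{-(\kappa+\rho)\Delta}\big)\right),
\]
where $b_1,b_2\in\{1,1-\rho\}$, and $b_1=b_2$ if both points lie on the same spiral. Below, $c_0$ and $C$ denote positive constants that depend only on $\kappa$ and $\rho$. For fixed $K$, both $g$ and $\xi$ are as small as we wish once $\tau_0$ is large.

Suppose first that $|\Delta|\geq1$. By symmetry we may assume $\Delta\geq1$. Then $I_1\geq c_0Kg^4$ and $|I_2|\leq Cg^2\cdot g^3$, so $I_1+I_2\geq0$.

From now on let $|\Delta|\leq1$. Then $\tilde g$ is comparable with $g$, and
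\[
|\tilde\phi-\phi|\leq C|\Delta|/g,\qquad|\tilde Y-Y|\leq Cg^2|\Delta|,\qquad|\tilde Z-Z|\leq Cg^3|\Delta| .
\]
If both points lie on the same spiral, then $I_1\geq c_0Kg^4\Delta^2$. On the spiral $z$,
\[
I_2=-\langle Z-e^{-\kappa\Delta}\tilde Z,Z-\tilde Z\rangle\geq-Cg^6\Delta^2 .
\]
On the spiral $y$, the number $\zeta:=b+\ii/g-e^{-\kappa\Delta}(b+\ii/\tilde g)$ satisfies $|\zeta|\leq C|\Delta|/g$, and
\[
I_2=-b|Y-\tilde Y|^2-\langle\zeta\tilde Y,Y-\tilde Y\rangle\geq-Cg^4\Delta^2 .
\]
In both cases $I_1+I_2\geq0$ as soon as $c_0K\geq C$.

It remains to consider $x=y(\tau)$ and $\tilde x=z(\tau+\Delta)$. Here $I_1\geq c_0Kg^4\Delta^2-CK^2g^8$, and
\[
I_2=\langle-(b+\ii/g)Y+e^{-\kappa\Delta}\tilde Z,\,Y-\tilde Z\rangle\geq-bg^6+2g^6e^{-\rho\Delta}\cos(\tilde\phi-\phi)-Cg^7 .
\]
Since $e^{-\rho\Delta}\geq1-\rho|\Delta|\geq\frac34-\rho^2\Delta^2$, we have $e^{-\rho\Delta}\cos(\tilde\phi-\phi)\geq\frac34-C\Delta^2/g^2$. Therefore
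\[
I_1+I_2\geq(c_0K-C)g^4\Delta^2+g^6\left(\tfrac12-Cg-CK^2g^2\right),
\]
which is nonnegative if $c_0K\geq C$ and $\tau_0$ is large.\hfill$\blacksquare$\\

Let $\A$ be a maximal monotone extension of this set. Its graph is closed, so letting $\tau\to\infty$ shows that $0\in S$. For $t=e^{\kappa\tau}$ we have $z(\tau)+tv^z(\tau)=x_0$. Hence $z_t=z(\tau)$ and $\|z_t\|=\sqrt{K^2+4}\;t^{-\theta}$. In particular, $p=0$ and (R3) holds.

For large $n$, put $\hat y_n:=y(\ln(n+1))$ and $\hat v_n:=v^y(\ln(n+1))$, and let $F(\nu):=\nu\,y(\ln\nu)$. Since $\lambda_n=(n+1)^\kappa$, the vectors of Lemma~\ref{shadow} are
\[
D_n=F(n+1)-F(n)-F'(n+1).
\]
Now $F''(\nu)=\nu^{-1}(y'+y'')(\ln\nu)$ and $\|y'+y''\|=O(g)$. Thus $\|D_n\|=O(n^{-1-\rho/4})$, which is summable, and Lemma~\ref{shadow} gives $\|y_n-\hat y_n\|=O(1/n)$. As $n^{\eta_2}\|\hat y_n\|\to1$ and $\eta_2<1$, the result follows from \eqref{xy}.
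\end{proof}

We can now answer the first question of the introduction. Conditions (R2) and (R3) give $\|J_{\beta_n}(x_0)-p\|=O(n^{-s\theta})$.

\begin{corollary}\label{oneshot}
Let $s>0$, and consider the statement
\begin{quote}
for every $\theta\in\,]0,1/s[$, conditions {\rm(R1)--(R3)} imply $\|x_n-p\|=O(n^{-s\theta})$.
\end{quote}
It holds for all maximal monotone operators and all step sizes if and only if $s\leq\frac12$. It holds for all maximal monotone operators and all nondecreasing step sizes if and only if $s\leq3$.
\end{corollary}

\begin{proof}
By Theorems~\ref{upper1} and~\ref{lower1}, the first version is equivalent to $\eta_1\geq s\theta$ for all $\theta<1/s$. When $\kappa\theta\leq1$, this inequality means $2s(1-\theta)\leq1$. It holds if $s\leq\frac12$, and it fails for small $\theta$ if $s>\frac12$. When $\kappa\theta>1$, it means $\theta\geq\frac12$, which is automatic for $s\leq\frac12$. By Theorems~\ref{upper2} and~\ref{lower2}, the second version is equivalent to $\frac34(s+1)\geq s$.
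\end{proof}

\begin{finalremarks}\hfill\\
\indent The saturation at $1/n$ is unavoidable when $x_0\notin S$, because \eqref{hppa} gives $\alpha_nd\leq\|x_{n+1}-p\|+\|x_n-p\|$. Errors can be included. Under (R1), the argument of Lemma~\ref{shadow} shows that they move $x_n$ by at most $\frac1{n+1}\sum_{k<n}(k+1)\|e_k\|$. So a rate $O(n^{-\eta})$ with $\eta<1$ persists if $\|e_n\|=O(n^{-1-\eta})$.

The rate of metastability in \cite{Pinto} depends on an upper bound for the step sizes. No such bound enters Theorems~\ref{upper1} and~\ref{upper2}. Assuming one would not improve them, since both examples have $\beta_n=O(n^s)$.

Linear operators behave better. Let $\A$ be bounded and linear, and translate so that $p=0$. For $t\leq t'$ we have $z_t-z_{t'}=(1-t/t')(Id-J_{t'})z_t$. Under (R3), the curve beyond $z_t$ therefore has length $O(t^{-\theta})$, and taking every index as a node in the proof of Proposition~\ref{polygon} gives the exponent $(s+1)\theta$ for nondecreasing step sizes. For arbitrary step sizes, the point $\tilde y$ in the proof of Proposition~\ref{general} depends linearly on the anchor $x_0=z_t+t\A z_t$. The first summand contributes at most $\omega(t)$. The resolvent curve of the second has norm at most $t\omega(t)/t'$ at time $t'$, so it contributes at most $\max_k2t\omega(t)/(\lambda_k\sqrt{a_k})$. The choice $t=n^{s+1/2}$ gives the exponent $(s+\frac12)\theta$, which exceeds $\eta_1$ for all $\theta<1$.

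Propositions~\ref{general} and~\ref{polygon} yield rates for other weights as well, but we have proved optimality only under (R1). We do not know whether Theorem~\ref{lower1} holds in a space of finite dimension.
\end{finalremarks}

\end{document}
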